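# On the Persistency of Excitation of Gaussian Radial Basis Function Networks Along Trajectories of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study persistency of excitation (PE) of Gaussian radial basis function (RBF) networks whose inputs come from a dynamical system and may never approach the node centers. The main result concerns difference equations built from arithmetic operations, square roots, and trigonometric functions, with finitely many control values. A solution that stays in a compact part of the domain provides PE for every Gaussian network, whatever its size, centers, and common width, if and only if the inputs persistently leave every finite union of hyperplanes. For differential equations rational in the states and their sines and cosines, we give an exact criterion for excitation in the mean under a compactly supported ergodic measure with at most two zero Lyapunov exponents. The criterion fails with three. We also estimate the excitation level when the width is proportional to the node spacing $h$. For square-mesh nodes within $\rho h$ of a smooth simple closed planar orbit of nonzero curvature, the worst normalized level has exact order $h^{2\lfloor 2\rho\rfloor}$. For Ahlfors regular input distributions and $\rho\ge1/2$, we determine when the level is independent of $h$. An exact criterion for affine networks along uniformly recurrent solutions of the difference equations is also proved.**

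## I. Introduction

Recursive estimates of RBF network weights converge when the regressor is persistently exciting [5]. Sanner and Slotine [15] obtained PE for inputs placed at the node centers. Gorinevsky [6] and Kurdila, Narcowich, and Ward [9] showed that regular visits to a neighborhood of each center are enough; see also [10], [13]. Paper [6] treats static mappings. It leaves dynamical systems for further study and anticipates that the answer will depend on whether the governing equation is a difference or a differential one.

The difficulty is that a trajectory usually fills only a curve, a torus, or a fractal attractor, and misses most of the neighborhoods. Deterministic learning theory [17], [18] therefore works with *partial* PE, which involves only the nodes close to a recurrent trajectory. The corresponding excitation levels are estimated in [19]. Other results rely on continuously distributed noise [11] or, for polynomial regressors, on a large attractor dimension [16].

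These results leave two questions. Which trajectories excite a prescribed network? How does the level of partial excitation behave as the mesh is refined and more rows of nodes are included?

We answer the first question for broad classes of systems whose equations contain no exponentials or logarithms. For the difference equations considered, the only obstruction is confinement to hyperplanes, so proximity to the centers is not needed. For the differential equations considered, the same holds if at most two Lyapunov exponents vanish. For the second question, we find the exact worst-case order on smooth planar orbits and characterize the regular distributions for which the level does not decay. To our knowledge, these criteria and rates are new.

The paper is organized as follows.

Section II defines the networks and systems.

Section III states the PE criteria and shows their limits by examples.

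Section IV estimates the excitation level.

Section V treats affine RBF networks. The theorems are proved in the Appendix.

## II. Radial Basis Function Networks and Dynamical Systems

### A. Network and Excitation

A *network* consists of distinct centers $Q^{(1)},\dots,Q^{(N)}\in\Re^n$ and a width $d>0$. A *network function* is

$$f(p)=\theta^T\Phi(p),\qquad \Phi(p)=\mathrm{col}\big(\{\exp(-\|p-Q^{(j)}\|^2/d^2)\}_{j=1}^N\big). \tag{1}$$

With $w_j=2Q^{(j)}/d^2$ and $b_j=\theta_j\exp(-\|Q^{(j)}\|^2/d^2)$, this becomes

$$f(p)=e^{-\|p\|^2/d^2}\sum_j b_je^{w_j\cdot p}. \tag{2}$$

In particular, $f$ vanishes on all of $\Re^n$ only if $\theta=0$.

Let $\underline\sigma$ denote the least singular value. Inputs $p^{(k)}$ *provide PE* if, for some $K$ and $\delta>0$,

$$\underline\sigma\Big(\sum_{k=l}^{l+K}\Phi(p^{(k)})\Phi^T(p^{(k)})\Big)>\delta\qquad\text{for all } l\ge0. \tag{3}$$

In continuous time the sum is replaced by an integral.

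Chaotic and random motions can stay near an equilibrium for arbitrarily long, so they call for an averaged notion. Stationary ergodic inputs are *exciting in the mean* if

$$\Psi=\mathrm E\,\Phi(p)\Phi^T(p) \tag{4}$$

is positive definite. By the ergodic theorem, all eigenvalues of the accumulated information matrix then grow linearly in time, almost surely.

### B. Difference Equations

*Definition 1:* A function on an open subset of $\Re^m$ is *admissible* if, near each point, it is obtained from the coordinates and real constants by finitely many additions, multiplications, and substitutions into $1/v$ $(v\ne0)$, $\sqrt v$ $(v>0)$, $\sin v$, $\cos v$, and $\arctan v$.

Admissible functions are real analytic, and their compositions are admissible. We consider the system

$$x^{(k+1)}=F(x^{(k)},U^{(k)}),\qquad p^{(k)}=P(x^{(k)}),\qquad U^{(k)}\in\mathcal U. \tag{5}$$

Here $\mathcal U$ is a finite set, and the components of $P$ and of each $F(\cdot,U)$ are admissible on an open set $\mathcal D\subset\Re^m$. The controls may be generated in any way. Thus (5) includes autonomous systems, binary test signals, quantized feedback, and state-dependent switching.

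A *motion* is a solution $\omega=\{x^{(k)},U^{(k)}\}_{k\in\mathbb Z}$ with states in $\mathcal D$. We give the set of motions the product topology, in which the time shift $S$ is a homeomorphism. A nonempty compact invariant set is *minimal* if each of its orbits is dense in it. A solution is *uniformly recurrent* if it is the forward half of a motion in a minimal set. Periodic and almost periodic solutions with compact closure in $\mathcal D$ are examples.

## III. Persistency of Excitation

The following theorem is our main result.

*Theorem 1:* Consider system (5).

1) Let the states of a solution stay in a compact subset of $\mathcal D$. The inputs provide PE for every network if and only if the following holds: for every finite union $\Pi$ of hyperplanes there are $K$ and $\varepsilon>0$ such that any $K$ consecutive inputs include one at distance at least $\varepsilon$ from $\Pi$.

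2) Let the solution be uniformly recurrent. Then there are finitely many affine subspaces $H_i\subset\Re^n$, independent of the network and together containing all inputs, with the following property. A network has PE if and only if its radial functions are linearly independent on $\bigcup H_i$. In particular, every network has PE if and only if the inputs do not lie in finitely many hyperplanes.

3) Let the motion be stationary and ergodic. If the distribution of $p^{(0)}$ is not concentrated on countably many hyperplanes, then the inputs are exciting in the mean for every network.

The proof is given in the Appendix. If a network function vanishes along the motion, each return of the motion yields another exponential identity with the same coefficients. Theorems of Ax [1] and of Evertse and Zannier [4] imply that a finite-dimensional state supports only finitely many such identities. This forces the exponents to be locally constant.

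The test in part 2 is elementary. Group the centers by their orthogonal projections onto $H_i$. Then $f$ vanishes on $H_i$ exactly when $\sum\theta_j\exp(-\mathrm{dist}^2(Q^{(j)},H_i)/d^2)=0$ in every group.

*Example 1:* The inputs $(\cos k\vartheta,\sin k\vartheta)$, with $\vartheta/\pi$ irrational, provide PE for every two-input network. This linear case also follows from Borel's theorem on exponentials of entire functions [3].

*Example 2:* Consider the Hénon system $y_{k+1}=1-ay_k^2+by_{k-1}$, $ab\neq0$, with $p^{(k)}=(y_k,y_{k-1})$. On a line of initial states, $y_k$ and $y_{k-1}$ are polynomials of distinct positive degrees for $k\ge2$. Hence only finitely many points of the line return to it at time $k$. By Poincaré recurrence, a nonatomic invariant probability measure gives zero mass to every line. So every nonatomic ergodic probability measure excites every network in the mean.

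We now turn to differential equations

$$\dot x=F(x),\qquad p=P(x). \tag{6}$$

Their time shifts are generally not admissible, and the answer is different.

*Theorem 2:* Let the components of $F$ and $P$ be rational functions of $x_i,\sin x_i,\cos x_i$. Let $\mu$ be an ergodic invariant probability measure with compact support $\Omega$, on which the denominators do not vanish. Assume that at most two Lyapunov exponents of $\mu$, counted with multiplicity, are zero.

Then a network is excited in the mean if and only if its centers have distinct orthogonal projections onto the affine hull of $P(\Omega)$. If $\Omega$ is minimal, this condition is also equivalent to PE along each trajectory in $\Omega$.

Thus every network is excited unless the inputs lie in one hyperplane. The assumption on the exponents holds for all planar systems and for hyperbolic periodic orbits in any dimension. It also holds for three-dimensional systems with negative divergence, such as the Lorenz system.

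*Example 3:* The function $e^{-\|p\|^2/2}[(e^{p_1}-2)^2+(e^{p_2}-2)^2-1]$ is a network function with five centers on the unit mesh. It vanishes on the closed curve

$$p(t)=\big(\ln(2+\cos t),\ \ln(2+\sin t)\big). \tag{7}$$

Sampling at integer $t$ shows that Theorem 1 fails if logarithms are allowed in Definition 1.

The same curve is generated by the rational system

$$\dot u=-v+u(1-u^2-v^2),\quad \dot v=u+v(1-u^2-v^2),\quad \dot p_1=\frac{\dot u}{2+u},\quad \dot p_2=\frac{\dot v}{2+v}.$$

The exponents of this periodic orbit are $-2,0,0,0$. Hence "two" cannot be replaced by "three" in Theorem 2.

*Remark 1:* By analyticity, almost every choice of centers gives linearly independent radial functions on a given infinite input set. Example 3 shows that this says nothing about a prescribed mesh. Theorems 1 and 2 have no unspecified exceptional set of centers or widths.

*Remark 2:* The theorems do not extend to multiquadrics or reverse multiquadrics. Two such functions are proportional on a suitable circle, which a linear oscillator can trace.

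## IV. Level of Excitation

Theorems 1 and 2 give no lower bound on the excitation, and remote nodes are excited very weakly. We now estimate the level for nodes within a fixed number of spacings from the inputs.

Let the input distribution $\mu$ have compact support $\Omega\subset\Re^n$. Assume that it is Ahlfors regular of dimension $D>0$, that is, closed balls satisfy

$$c_1r^D\le\mu(B(p,r))\le c_2r^D,\qquad p\in\Omega,\quad 0<r\le1, \tag{8}$$

with positive $c_1,c_2$. Fix $\beta,\rho>0$. An *$(h,\rho)$-network* has width $d=\beta h$, and its centers are at least $h$ apart and within $\rho h$ of $\Omega$. Its *normalized level* is

$$\lambda=h^{-D}\underline\sigma(\Psi). \tag{9}$$

The factor $h^{-D}$ makes the diagonal entries of order one.

First let $\mu$ be the time average along a periodic orbit $p=\gamma(t)$, so that $D=1$. We assume that $n\ge2$ and that $\gamma$ is $C^\infty$, has no self-intersections, and has $\gamma'\ne0$. We also assume that $\gamma',\dots,\gamma^{(\nu+1)}$ span $\Re^n$ at every $t$ for some $\nu$, and take the least such $\nu$. It exists for every analytic orbit not contained in a hyperplane. A planar orbit of nonzero curvature has $\nu=1$.

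Let $L$ be the largest number of points with mutual distances at least one in a closed ball of radius $\rho$ in $\Re^{n-1}$. For $n=2$, $L=\lfloor2\rho\rfloor+1$.

*Theorem 3:* There are positive $c,C,h_0$, depending only on $\gamma,\beta,\rho$, such that the following holds for $h<h_0$.

1) Every $(h,\rho)$-network has PE, and

$$\lambda\ge c\,h^{\nu L(L-1)}. \tag{10}$$

In particular, $\lambda\ge c$ if $\rho<1/2$. If $\rho\ge1/2$, some $(h,\rho)$-network has $\lambda\le Ch^2$.

2) Let $n=2$. Let $\lambda_*$ be the infimum of $\lambda$ over $(h,\rho)$-networks with centers on an arbitrarily positioned square mesh of step $h$. Then

$$c\,h^{2\nu\lfloor2\rho\rfloor}\le\lambda_*\le C\,h^{2\nu\lfloor2\rho\rfloor}. \tag{11}$$

If $\rho\ge1$, then for every position of the mesh, the network of all nodes within $\rho h$ of the orbit has $\lambda\le Ch^{2\lfloor2\rho\rfloor-2}$.

Thus partial PE holds on fine meshes for any fixed $\rho$, with no assumption on the governing equation. On a planar orbit of nonzero curvature, each additional row of nodes costs a factor $h^2$ in the worst case.

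The loss occurs because a smooth orbit is nearly flat at the scale of the mesh. The next theorem shows that flatness is its only cause.

*Theorem 4:* Assume (8), and fix $\beta>0$ and $\rho\ge1/2$. The level $\lambda$ is bounded away from zero over all $(h,\rho)$-networks with $h\le1$ if and only if the following holds for some $\kappa>0$. For every $p\in\Omega$, $0<r\le1$, and hyperplane $\Pi$, the set $\Omega\cap B(p,r)$ contains a point at distance at least $\kappa r$ from $\Pi$.

This geometric condition is known from Markov inequalities on fractal sets [7].

*Example 4:* Let $p^{(k+1)}=bp^{(k)}+U^{(k)}$, $0<b<1/2$, with independent controls uniformly distributed on the vertices of an $n$-simplex. The stationary distribution is self-similar and satisfies (8) with $D=\ln(n+1)/\ln(1/b)$. Each ball in (8) contains a scaled copy of $\Omega$ of comparable size, so the condition of Theorem 4 holds. An attractor of arbitrarily small dimension can therefore have a mesh-independent normalized level for every $\rho$. No smooth closed orbit has this property.

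## V. Persistency of Excitation in Affine RBF Networks

Let $\mathcal U\subset\Re^{N_u}$. The affine network of [6] has the regressor

$$\overline\Phi(p,U)=\Phi(p)\otimes W(U),\qquad W(U)=\begin{bmatrix}1\\U\end{bmatrix}. \tag{12}$$

The sufficient condition in [6] requires $N_u+1$ affinely independent controls to be applied near every center. For system (5) there is an exact condition that does not involve the centers.

*Theorem 5:* Consider a uniformly recurrent solution of (5). Let $\mathcal U_*$ consist of those $U$ for which $\{p^{(k)}:U^{(k)}=U\}$ does not lie in finitely many hyperplanes. The regressor (12) has PE for every network if and only if the vectors $W(U)$, $U\in\mathcal U_*$, span $\Re^{N_u+1}$.

## VI. Conclusions

For the difference equations (5), confinement to hyperplanes is the only obstruction to PE of Gaussian networks. For the differential equations of Theorem 2, a further obstruction can appear only when three or more Lyapunov exponents vanish.

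Proximity to the centers governs the level of excitation. On the smooth closed orbits of Theorem 3, half the node spacing is the threshold between a mesh-independent level and polynomial decay. Our constants come from compactness arguments and are not explicit. Controls with infinitely many values are covered by Theorem 1 only when they are themselves generated by a system of the form (5).

## Appendix

Besides the multiplicative ergodic theorem [12], we use three published results. Transcendence degrees are over $\mathbb C$.

**(A)** [1, Theorem 3]. If complex analytic germs $y_1,\dots,y_r$, $r\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then $\operatorname{trdeg}\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})\ge r+1$.

**(EZ)** [4]. Let $\mathbb K$ be a transcendental extension of $\mathbb C$, let $q\ge2$, and let $a_1,\dots,a_q\in\mathbb K^*$. Let $G\subset(\mathbb K^*)^q$ be a group containing $(\mathbb C^*)^q$, with quotient of finite positive rank. The solutions $z\in G$ of $\sum a_jz_j=1$ with no vanishing subsum lie in finitely many cosets of $(\mathbb C^*)^q$.

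**(R)** [14, Proposition 4]. Let $\mathbb K\supset\mathbb C$ be a field, and let $e_i\in\mathbb C$ be linearly independent over $\mathbb Q$. If $\sum e_i\,dz_i/z_i=dv$ in the space of differentials of $\mathbb K$ over $\mathbb C$, then all $z_i\in\mathbb C$.

### A. Two Lemmas

*Lemma 1:* Let $V\subset\Re^m$ be a real analytic submanifold and $x^0\in V$. Let $\mathcal A$ consist of the germs at $x^0$ of admissible functions restricted to $V$. For $q\ge2$ and nonzero real $a_j$, the equation

$$a_1e^{g_1}+\dots+a_qe^{g_q}=1 \tag{13}$$

has only finitely many solutions in $\mathcal A^q$ with linearly independent $e^{g_1},\dots,e^{g_q}$.

*Proof:* We use the predimension method of [8], [20]. For a finite-dimensional $\mathbb Q$-subspace $Z\subset\mathcal A/\Re$, put

$$\operatorname{def}Z=\dim Z-\operatorname{trdeg}\mathbb C(e^Z).$$

We first show that $\operatorname{def}Z\le m$. Choose formulas for a basis $y_1,\dots,y_r$ of $Z$. Call the arguments of their sines and cosines, and the values of their arctangents, *angles*. Let $\zeta_1,\dots,\zeta_l$ be a maximal set of angles independent over $\mathbb Q$ modulo constants.

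Start with the field generated by the coordinates on $V$. Following the formulas, adjoin every intermediate result and $e^{i\zeta}$ for every angle $\zeta$. Arithmetic steps and square roots are algebraic. A sine or cosine adds at most the transcendental element $e^{i\zeta}$. A step $\zeta=\arctan v$ adds at most $\zeta$, since $e^{2i\zeta}=(1+iv)/(1-iv)$. If $\zeta$ depends rationally on earlier angles modulo constants, both $\zeta$ and $e^{i\zeta}$ are already algebraic over the field. The final transcendence degree is therefore at most $m+l$.

The germs $y_1,\dots,y_r,i\zeta_1,\dots,i\zeta_l$ are independent over $\mathbb Q$ modulo constants, as their real and imaginary parts show. By (A),

$$r+l\le m+l+\operatorname{trdeg}\mathbb C(e^Z),$$

which is the required bound.

Now choose $Z_0$ with maximal $\operatorname{def}Z_0$. By maximality, if $v_1,\dots,v_k$ are independent over $\mathbb Q$ modulo $Z_0$, their exponentials are algebraically independent over $\mathbb C(e^{Z_0})$.

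Given a solution of (13), choose such $v_i$ so that each $g_j$ is an integer combination of them modulo $Z_0$. Then (13) is a Laurent polynomial identity in the $e^{v_i}$. The terms belonging to any nonzero coset of $Z_0$ must sum to zero. Linear independence excludes such terms, so all $g_j$ lie in $Z_0$.

Apply (EZ) to $G=(\mathbb C^*e^{Z_0})^q$ in the field of meromorphic germs. The solutions lie in finitely many cosets. If $(e^{g_j})$ and $(\xi_je^{g_j})$ are solutions in one coset, then $\sum a_j(\xi_j-1)e^{g_j}=0$, so all $\xi_j=1$. □

For a motion $\omega$, write $x(\omega)$ and $p(\omega)$ for its state and input at time zero. Let $X$ be a set of motions. Call a relatively open $B\subset X$ *rigid* if $U^{(0)}$ is constant on $B$ and every network function vanishing on $p(B)$ vanishes on the affine hull $H_B$ of $p(B)$.

*Lemma 2:* Let $X\neq\emptyset$ and $SX=X$. Suppose that the motions whose forward orbits are dense in $X$ form a dense subset of $X$. Then there is a nonempty open $A\subset X$ such that each point of $\bigcup_{k\ge0}S^kA$ has a rigid neighborhood.

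*Proof:* Choose a nonempty open $A\subset X$ and an embedded real analytic submanifold $V\supset x(A)$ of $\mathcal D$, with $\dim V$ least among all such pairs.

*Step 1: uniqueness.* Let $\omega\in A$, and let $\varphi$ be analytic on $V$ near $x(\omega)$. We claim that if $\varphi\circ x$ vanishes near $\omega$, then $\varphi$ vanishes on $V$ near $x(\omega)$.

Suppose not. Take a coordinate patch of $V$ and a neighborhood $A'$ of $\omega$ that $x$ maps into the zero set of $\varphi$ in this patch. Choose a partial derivative of $\varphi$ of least order that is not identically zero on $x(A')$. Its order is positive. Hence a derivative of one lower order vanishes on $x(A')$ and has nonzero gradient at some $x(\omega')$, $\omega'\in A'$. A neighborhood of $\omega'$ is then mapped into an analytic hypersurface of $V$, contrary to the choice of $V$.

*Step 2: returns.* Let $F_{\omega,k}$ be the composition of the first $k$ maps $F(\cdot,U^{(i)})$ along $\omega$. It is admissible near $x(\omega)$. Since $\mathcal U$ is finite,

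$$x(S^k\omega')=F_{\omega,k}(x(\omega'))\quad\text{for }\omega'\text{ near }\omega.$$

Suppose $\omega,S^k\omega\in A$, and let $\varphi$ be analytic near $x(S^k\omega)$ in $\Re^m$. Then $\varphi$ vanishes on $V$ near $x(S^k\omega)$ if and only if $\varphi\circ F_{\omega,k}$ vanishes on $V$ near $x(\omega)$. Indeed, $S^k$ is a homeomorphism, so by Step 1 both statements mean that $\varphi(x(S^k\omega'))=0$ for $\omega'$ near $\omega$.

*Step 3: independence.* Take finitely many functions admissible near $x(\omega)$, $\omega\in A$, no two of which differ by a constant on $V$ near that point. We claim that their exponentials are linearly independent there.

Otherwise, take a shortest linear relation and divide by one of its terms. This gives (13) with $q\ge2$, independent exponentials, and nonconstant $g_1$. By analyticity, these properties hold for the germs at every point of a small connected neighborhood $V'$ of $x(\omega)$ in $V$.

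Put $A'=A\cap x^{-1}(V')$, and choose $\omega^*\in A'$ with dense forward orbit. Whenever $S^k\omega^*\in A'$, Step 2 shows that the germs $g_j\circ F_{\omega^*,k}$ at $x(\omega^*)$ solve (13) and have independent exponentials. By Lemma 1, only finitely many such germs occur.

Evaluating them at $x(\omega^*)$, we see that $g_1\circ x$ takes finitely many values on a dense subset of $A'$. By continuity it is locally constant on $A'$. Step 1 now makes $g_1$ constant, a contradiction.

*Step 4: rigidity.* Fix $\omega\in A$ and $k\ge0$, and put $\tilde P=P\circ F_{\omega,k}$. Take a small connected neighborhood $V'$ of $x(\omega)$ in $V$. Let $A'\subset A\cap x^{-1}(V')$ be an open neighborhood of $\omega$ on which $U^{(0)},\dots,U^{(k)}$ are constant. Put $B=S^kA'$. The affine hull $H$ of $\tilde P(V')$ contains $H_B$.

If a network function $f$ vanishes on $p(B)$, then $f\circ\tilde P=0$ on $V'$ by Step 1. Restrict (2) to $H$ and combine the terms whose exponents differ by a constant on $H$. The remaining exponents, composed with $\tilde P$, satisfy the hypothesis of Step 3. All combined coefficients therefore vanish, and $f=0$ on $H$. □

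### B. Proofs of Theorems 1 and 5

We begin with three observations.

(a) The solution in part 1 has a compact invariant set of *limit motions*, the limits of its shifts by times tending to infinity. If a continuous regressor lacks PE, some nontrivial combination of its components vanishes along an entire limit motion. To see this, choose windows of length $2K$ and unit vectors for which the quadratic form in (3) is at most $1/K$. Center the windows and pass to a convergent subsequence.

(b) Any finite union of hyperplanes $v_i\cdot p=t_i$ is the zero set of the network function

$$e^{-\|p\|^2}\prod_i\big(e^{v_i\cdot p-t_i}-1\big). \tag{14}$$

(c) In a minimal set $X$, all forward and backward orbits are dense. Hence Lemma 2 applies and $\bigcup_{k\ge0}S^kA=X$. So finitely many rigid sets cover $X$.

*Proof of Theorem 1:* For part 1, suppose the hyperplane condition fails for some $\Pi$. Then (14) is arbitrarily small on windows of any given length, so its network lacks PE.

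Conversely, suppose some network lacks PE. By (a), a nonzero network function $f$ vanishes along a limit motion. The orbit closure of this motion contains a minimal set $X$, and $f=0$ on $p(X)$. By (c), $p(X)$ lies in finitely many affine subspaces on which $f$ vanishes. These subspaces are proper. Since $X$ consists of limit motions, the hyperplane condition fails.

For part 2, let $X$ be the minimal set of the solution, and let the $H_i$ be the hulls $H_B$ of a finite rigid cover. By (a), PE holds exactly when no nonzero $f$ vanishes on $p(X)$. By rigidity, $f$ vanishes on $p(X)$ exactly when it vanishes on $\bigcup H_i$. If the inputs do not lie in finitely many hyperplanes, some $H_i$ is $\Re^n$. If they do, use (14).

For part 3, let $X$ be the support of the law of the motion. Almost every forward orbit is dense in $X$, so Lemma 2 applies. By ergodicity, $\bigcup_{k\ge0}S^kA$ has probability one. Countably many rigid sets cover it, so by assumption one of them has $H_B=\Re^n$. If $\theta^T\Psi\theta=0$, then $f$ vanishes on $p(X)$ by continuity, and hence on $\Re^n$. Thus $\theta=0$. □

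*Proof of Theorem 5:* Suppose the vectors span but PE fails. By (a) and minimality, there are vectors $\theta_j\in\Re^{N_u+1}$, not all zero, with $\sum_j\theta_j^TW(U)\,\Phi_j(p)=0$ on $X$. For each $U\in\mathcal U_*$, a finite rigid cover contains a set with control $U$ and $H_B=\Re^n$. Hence $\theta_j^TW(U)=0$ for all $j$ and all $U\in\mathcal U_*$, a contradiction.

If the vectors do not span, take $z\ne0$ orthogonal to them. By (b), some nonzero network function $f$ vanishes at all inputs whose controls are outside $\mathcal U_*$. Then $f(p)\,z^TW(U)$ vanishes along the solution. □

### C. Proof of Theorem 2

Two Gaussians whose centers have the same projection are proportional on the affine hull. This proves necessity. For minimal $\Omega$, the compactness argument (a) shows that PE is equivalent to excitation in the mean.

Now suppose the projections are distinct and a nonzero network function vanishes on $P(\Omega)$. We shall find three zero Lyapunov exponents.

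*Step 1: a differential field.* Let $\mathcal R$ be the $\mathbb C$-algebra generated by $x_j$, $e^{\pm ix_j}$, and the reciprocals of the denominators in $F$ and $P$. It is Noetherian and closed under partial derivatives and under $\mathcal L=F\cdot\nabla$. Let $I$ be the ideal of elements vanishing on $\Omega$. Then $\mathcal LI\subset I$.

Almost every trajectory is dense in $\Omega$ and is analytic in $t$. Hence $I$ is prime. The fraction field $\mathbb K$ of $\mathcal R/I$ embeds in the meromorphic functions along such a trajectory, with $\mathcal L=d/dt$, so its constants are $\mathbb C$. An element of $\mathcal R\setminus I$ has isolated zeros on almost every trajectory, and is therefore nonzero $\mu$-almost everywhere.

*Step 2: two exponentials in $\mathbb K$.* A shortest relation among the Gaussians gives (13) along the trajectory, with real nonconstant $g_j\in\mathcal R$ and independent exponentials. Differentiating $0,\dots,q-1$ times gives a linear system over $\mathbb K$ for the $a_je^{g_j}$. It is nonsingular because the Wronskian is nonzero. Thus $e^{g_j}\in\mathbb K$.

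If all $g_j$ were integer multiples of one function $g$ modulo constants, (13) would be a nontrivial polynomial equation for $e^g$, and $g$ would be constant. We may therefore assume that $g_1,g_2$ are independent over $\mathbb Q$ modulo constants. Write $e^{g_b}=R_b$ along the trajectory, $b=1,2$, where $R_b$ is a quotient of elements of $\mathcal R\setminus I$.

*Step 3: independent forms.* This step follows Ax's argument [1]. Number the coordinates so that $x_1,\dots,x_l$ is a maximal set independent over $\mathbb Q$ modulo constants on $\Omega$. Consider the pairs

$$(y,z)=(ix_j,e^{ix_j}),\ j\le l,\qquad (y,z)=(g_b,R_b),\ b=1,2.$$

The $y$'s are independent over $\mathbb Q$ modulo constants. We claim that the differentials $dz/z-dy$ are independent over $\mathbb K$.

They are annihilated by the operator $\mathcal L(u\,dv)=(\mathcal Lu)\,dv+u\,d(\mathcal Lv)$. Applying it to a shortest relation with one coefficient equal to one shows that all coefficients are constant. Express these as integer combinations of $\mathbb Q$-independent numbers. By (R), a nontrivial monomial in the $z$'s is constant. Its logarithmic derivative contradicts the independence of the $y$'s.

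By duality, there are $\mathbb C$-derivations $\partial_1,\partial_2$ of $\mathbb K$ with

$$\partial_ae^{ix_j}=ie^{ix_j}\partial_ax_j,\qquad \partial_aR_b/R_b-\partial_ag_b=\delta_{ab}.$$

The first identity holds for $j\le l$, and hence for all $j$ by rational dependence. Put $v_a=\partial_ax\in\mathbb K^m$. Then $\partial_aR=\nabla R\,v_a$ in $\mathbb K$ for all $R\in\mathcal R$.

Define

$$E(x)=\{v\in\mathbb C^m:\nabla R(x)v=0\text{ for all }R\in I\},\qquad \ell_b=\nabla R_b/R_b-\nabla g_b.$$

Finitely many generators of $I$ suffice to define $E$ on $\Omega$. Almost everywhere we have

$$v_1,v_2,F\in E,\qquad \ell_bv_a=\delta_{ab},\qquad \ell_bF=0,\qquad F\ne0. \tag{15}$$

*Step 4: zero exponents.* A solution $v(t)$ of the variational equation satisfies

$$\frac d{dt}(\nabla R\,v)=\nabla(\mathcal LR)\,v. \tag{16}$$

For generators $R$ of $I$, this is a homogeneous linear system for the quantities $\nabla R\,v$. So $E$ is invariant.

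Next apply (16) to a local branch of $\ln R_b-g_b$. Its image under $\mathcal L$ is a fraction with numerator in $I$. Hence $\ell_bv$ has zero derivative, away from isolated times, whenever $v\in E$. Being meromorphic in $t$, it is constant.

By the multiplicative ergodic theorem, the invariant measurable bundle $E$ is the direct sum of its intersections with the complexified Lyapunov subspaces. If $v\in E$ lies in a subspace with nonzero exponent, then $v(t)\to0$ in one time direction. By recurrence, $\ell_b$ is bounded along a sequence of times in that direction. Thus $\ell_bv=0$.

The vector $F$ lies in the zero-exponent subspace, since it stays bounded in both time directions. By (15), $F$ and the zero-exponent components of $v_1,v_2$ are linearly independent. This gives three zero exponents, a contradiction. □

### D. Proof of Theorem 3

Constants $c,C>0$ depend only on $\gamma,\beta,\rho$, and $h$ is small. Parametrize $\gamma$ by arc length, with total length $T$. This preserves $\nu$ and changes $\lambda$ by a bounded factor. Put

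$$\Gamma(s)=\gamma(hs)/h,\quad q_j=Q^{(j)}/h,\quad a=\beta^{-2},\quad \phi_j(s)=e^{-a\|\Gamma(s)-q_j\|^2}.$$

Up to a constant, $\lambda$ is the minimum of $\|f\|_{L^2}^2/\|\theta\|^2$ for $f=\sum\theta_j\phi_j$ on the circle of length $T/h$.

Let $\Gamma(s_j)$ be a point of the curve nearest to $q_j$. Then $n_j=q_j-\Gamma(s_j)$ is normal to the curve and $\|n_j\|\le\rho$. Put $r=\nu L(L-1)/2$ in part 1 and $r=\nu(L-1)$ in part 2. We first prove $\lambda\ge ch^{2r}$.

*Step 1: clusters.* For some $\eta\in(0,1/L)$, no arc of length $L\eta$ contains $L+1$ of the $s_j$. Otherwise a limit would give $L+1$ points with mutual distances at least one in a normal ball of radius $\rho$.

Split the $s_j$ at gaps exceeding $\eta$. Each resulting cluster $J$ has at most $L$ members and diameter at most $L\eta$. Choose a member $s_J$, and write $f_J=\sum_{j\in J}\theta_j\phi_j$ and $\theta_J=(\theta_j)_{j\in J}$.

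In part 2, the $q_j$ of a cluster lie in a rectangle of area $O(\eta)$. A nondegenerate mesh triangle has area at least $1/2$. We take $\eta$ small enough that each cluster is collinear.

*Step 2: one cluster.* We show that

$$\|f_J\|_{C^{L-1}[s_J-1,s_J+1]}\ge ch^r\|\theta_J\|. \tag{17}$$

Translate so that $s_J=0$ and $\Gamma(0)=0$. By (2), it suffices to treat $\sum b_ju_j$, where $u_j=e^{w_j\cdot\Gamma}$ and $\|b\|$ is comparable to $\|\theta_J\|$. The vectors $w_j=2aq_j$ are bounded and separated.

In the variable $t=hs$, the normalized Wronskian is

$$\det\big(u_j^{(i)}/u_j\big)_{0\le i<|J|,\,j\in J}=\prod_{i<j}(w_j-w_i)\cdot\gamma'(t)+O(h),$$

where the derivatives of $u_j$ are taken in $s$. The error is $O(h)$ with any fixed number of $t$-derivatives.

Each factor vanishes to order at most $\nu$. By compactness, some $t$-derivative of the determinant, of order at most $\nu L(L-1)/2$, has modulus at least $c$ at zero. By Taylor's formula, the determinant has modulus at least $ch^{\nu L(L-1)/2}$ at some $|s|\le1$. The matrix entries are bounded, so Cramer's rule gives (17) for part 1.

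In part 2, write $w_j=w_1+\xi_je$ with $\|e\|=1$. Then

$$\sum b_ju_j=u_1\sum b_je^{\xi_jy},\qquad y=e\cdot\Gamma(s).$$

By the definition of $\nu$ and Taylor's formula, $y([-1,1])$ contains an interval of length $ch^\nu$ with an endpoint at zero. The Vandermonde determinant shows that one of the first $|J|$ Taylor coefficients of $\sum b_je^{\xi_jy}$ has modulus at least $c\|b\|$. The maximum modulus of this sum on the interval is therefore at least $ch^{\nu(L-1)}\|b\|$. This gives (17).

*Step 3: straightening.* For $0\le\tau\le h$ and $|\sigma|\le2T/(3h)$, put

$$Y(\tau,\sigma)=\sigma\int_0^1\gamma'(hs_j+\tau\sigma u)\,du,\qquad \varphi(\tau,\sigma)=e^{-a\|Y-n_j\|^2}.$$

Then $\phi_j(s_j+\sigma)=\varphi(h,\sigma)$. Since the curve is embedded, $\|Y\|\ge c|\sigma|$. The derivatives of $Y$ grow polynomially in $\sigma$, so each fixed derivative of $\varphi$ is $O(e^{-c\sigma^2})$.

Expand $\varphi$ in $\tau$ through order $r$. As $n_j$ is normal, each coefficient is a polynomial in $\sigma$ of bounded degree times $e^{-a\sigma^2}$. It is thus a combination of derivatives of this Gaussian.

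As in [2], we express these derivatives through divided differences. List the points of $J$, each repeated sufficiently often, as $z_1,\dots,z_M$, with $M$ fixed. Let $[z_1,\dots,z_i]$ denote the divided difference in $z$. We obtain

$$\psi_J(s)=\sum_{i=1}^M e_{Ji}\,[z_1,\dots,z_i]\,e^{-a(s-z)^2}$$

such that, for $k<L$ and $|s-s_J|\le T/(2h)+1$,

$$|(f_J-\psi_J)^{(k)}(s)|\le Ch^{r+1}\|\theta_J\|e^{-c(s-s_J)^2}. \tag{18}$$

Put $\alpha_J=\max_i|e_{Ji}|$. A divided difference is a multiple of an average of a derivative, so $|\psi_J^{(k)}(s)|\le C\alpha_Je^{-c(s-s_J)^2}$. With (17) and (18), this gives

$$\alpha_J\ge ch^r\|\theta_J\|. \tag{19}$$

*Step 4: all clusters.* For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all sufficiently small $h$,

$$\alpha_J\le C_\varepsilon\|f\|_{L^2[s_J-1,s_J+1]}+\varepsilon\max_{J'}\frac{\alpha_{J'}}{1+\mathrm{dist}(s_J,s_{J'})}. \tag{20}$$

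Suppose not. Then there is a sequence with $h\to0$, $s_J=0$, $\alpha_J=1$, and $\|f\|_{L^2[-1,1]}\to0$, in which $\alpha_{J'}\le(1+|s_{J'}|)/\varepsilon$. By (18) and (19), $f-\sum\psi_{J'}\to0$ uniformly on $[-1,1]$.

Pass to a diagonal subsequence along which the nodes and coefficients converge for all clusters that remain at finite distance. Divided differences depend continuously on their nodes. Hence $\sum\psi_{J'}$ converges to the convolution of $e^{-as^2}$ with a tempered distribution, the sum of the limiting divided differences.

This distribution is nonzero. Indeed, distinct clusters remain $\eta$ apart, $\alpha_J=1$, and the functionals $[z_1,\dots,z_i]$ are linearly independent for any nodes. But its convolution with the Gaussian is analytic and vanishes on $[-1,1]$, hence everywhere. The Fourier transform of a Gaussian has no zeros, so the distribution is zero. This contradiction proves (20).

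Square (20) and sum over $J$. Since the $s_J$ are separated,

$$\sum\alpha_J^2\le CC_\varepsilon^2\|f\|_{L^2}^2+C\varepsilon^2\sum\alpha_J^2.$$

Fix $\varepsilon$ small and use (19). This gives $\lambda\ge ch^{2r}$.

*Step 5: upper bounds.* Translate so that $\Gamma(0)=0$. Let a unit vector $e$ be orthogonal to $\gamma'(0),\dots,\gamma^{(k)}(0)$. Suppose the scaled centers include $q,q+e,\dots,q+(l-1)e$, with $q$ bounded. Then

$$f=e^{-a\|\Gamma-q\|^2}\big(e^{2a\,e\cdot\Gamma}-1\big)^{l-1}$$

is a network function with $\|\theta\|\ge1$. For $|s|\le T/(2h)$ we have $|e\cdot\Gamma(s)|\le Ch^k|s|^{k+1}$ and $c|s|\le\|\Gamma(s)\|\le|s|$. Therefore

$$\lambda\le Ch^{2k(l-1)}. \tag{21}$$

For part 1, take $k=1$ and the two centers $\pm e/2$.

For (11), minimality of $\nu$ gives a point at which $k=\nu$ is possible. Position the mesh so that $L$ consecutive nodes lie symmetrically on the normal at this point.

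For an arbitrary mesh position, take $e$ along a mesh axis and choose an extremum of $e\cdot\gamma$, so that $k=1$. The nearest mesh line parallel to $e$ crosses the curve within distance $h$ of this point. At least $\lfloor2\rho\rfloor$ consecutive nodes of the line are within $\rho h$ of the crossing, and (21) applies. □

### E. Proof of Theorem 4

Assume the geometric condition. Rescale by $1/h$, and let $\mu_h$ be $h^{-D}$ times the rescaled measure. We claim that, for each $\varepsilon>0$,

$$|\theta_j|\le C_\varepsilon\|f\|_{L^2(\mu_h,\,B(q_j,\rho+1))}+\varepsilon\max_i\frac{|\theta_i|}{(1+\|q_i-q_j\|)^n}. \tag{22}$$

Suppose not. Take a violating sequence, normalized by $q_j=0$ and $\theta_j=1$. Along a subsequence, the centers, weights, and rescaled supports converge locally. The network functions converge locally uniformly to the convolution of a Gaussian with a nonzero tempered measure. This limit $f_\infty$ is a nonzero analytic function.

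The limit support $\Omega_\infty$ meets $B(0,\rho)$ and inherits the geometric condition. By the lower bound in (8), $f_\infty$ vanishes on the part of $\Omega_\infty$ in the open ball of radius $\rho+1$. The least-order derivative argument in Step 1 of Lemma 2 shows that $\Omega_\infty$ lies in a smooth hypersurface near one of its points. This contradicts the geometric condition at small radii, and proves (22).

The centers are separated, so the balls in (22) have bounded overlap and $\sum_j(1+\|q_i-q_j\|)^{-2n}\le C$. Squaring (22), summing, and taking $\varepsilon$ small gives $\lambda\ge c$.

Conversely, suppose the condition fails. For each $k$ there are $p_k\in\Omega$ and $r_k\le1$ such that $\Omega\cap B(p_k,r_k)$ lies within $r_k/k^2$ of a hyperplane. Let $e$ be its unit normal. Take $h=r_k/k$ and the two centers $p_k\pm he/2$.

With $z=(p-p_k)/h$ and $a=\beta^{-2}$, the difference of the two Gaussians is

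$$2e^{-a/4}e^{-a\|z\|^2}\sinh(a\,e\cdot z).$$

On $\Omega$, either $|e\cdot z|\le2/k$ or $\|z\|>k$. In both cases the difference has modulus at most $Ck^{-1}e^{-a\|z\|^2/2}$. The upper bound in (8) gives $\lambda\le Ck^{-2}\to0$. □
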